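\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\tX}{\tilde X}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short proof of the conditionally Gaussian limit for the\\
discretized correlation of two fractional Brownian paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\rho$ be the empirical Pearson correlation on $[0,1]$ of two jointly
Gaussian fractional Brownian paths with Hurst parameter $H$, and let $\rho_n$
be the correlation computed from $n$ equally spaced observations. Ernst, Viens
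and Yan proved that $\rho_n-\rho$, once a path-dependent bias is removed, has
conditionally Gaussian fluctuations of order $n^{-H-1/2}$. They gave one proof
for $H=1/2$, by It\^o calculus, and another for $H>1/2$, by Young integration
in H\"older spaces.

We give a single elementary proof. The fluctuation is the error of the
trapezoidal rule for a product of two paths, and a variance inequality for the
scalar product of two Gaussian vectors reduces its analysis to a
finite-dimensional Gaussian limit. The argument works for every $H\in(0,1)$
and gives the variance constant in closed form.

\smallskip
\textbf{Keywords:} Yule's nonsense correlation, fractional Brownian motion,
trapezoidal rule, conditionally Gaussian limit

\textbf{Mathematics Subject Classification:} 60F05, 60G22, 62H20
\end{abstract}

\section{Introduction}

Given two continuous paths $X_1,X_2$ on $[0,1]$, write
$\tX_i=X_i-\int_0^1X_i(t)\,dt$. Their empirical Pearson correlation is
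\[
\rho=\frac{\int_0^1\tX_1(t)\tX_2(t)\,dt}
{\sqrt{\int_0^1\tX_1(t)^2\,dt}\,\sqrt{\int_0^1\tX_2(t)^2\,dt}},
\]
and its discrete counterpart $\rho_n$ is the sample correlation of the pairs
$(X_1(k/n),X_2(k/n))$, $0\le k<n$. Yule \cite{Yule} found that independent
random walks often have a large sample correlation. For independent Brownian
motions, the variance of $\rho$ was computed in \cite{ESW}, and the size of
$\rho_n-\rho$ was studied in \cite{EHV}.

With tests of independence in view, Ernst, Viens and Yan \cite{EVY} determined
the limit law of $\rho_n-\rho$ for correlated Brownian motions, and for
correlated fractional Brownian motions (fBm) with $H>1/2$. They express the
error through iterated stochastic integrals against the paths and their time
reversals. For $H=1/2$ they then apply the Kurtz--Protter theorem on weak
convergence of stochastic integrals. For $H>1/2$ they use several
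Euler--Maclaurin expansions to obtain covariance limits and tightness in a
H\"older space, and conclude by continuity of the Young integral.
Boguslavskaya \cite[Section 6.5]{Bog} has since revisited the statistic
$\rho_n-\rho_{2n}$ for Brownian paths and studied the power of the resulting
test.

A related line of work concerns numerical integration of random functions. For
It\^o semimartingales, stable limit theorems for Riemann and trapezoidal sums
are given in \cite[Theorem 6.1.2]{JP} and \cite{Alt}. For fractional
processes, the rate $n^{-H-1/2}$ and the constant $|\zeta(-2H)|$ are known from
the study of mean square errors; see \cite{Ben,Neu}. For sums with random
weights, a classical method is to freeze the weights on large blocks, and the
hard step is to bound the error made by freezing. Corcuera, Nualart and
Podolskij \cite{CNP} do this by fractional calculus, for weights with H\"older
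exponent greater than $1/2$.

Our observation is that this step is easy in the present problem, because the
weights and the summands are jointly Gaussian. For such centered vectors $u,v$,
\begin{equation}\label{eq:key}
\Var(u\cdot v)\le 2\lambda(v)\,\E|u|^2,
\end{equation}
where $\lambda(v)$ is the largest eigenvalue of the covariance matrix of $v$.
This standard fact about quadratic forms, proved in Lemma~\ref{lem:var}, needs
neither adaptedness nor path regularity. It replaces both the It\^o and the
Young theory, and all values of $H$ and of the true correlation are treated at
once. The remaining analysis is Taylor's formula and Fej\'er's theorem. We keep
two ideas from \cite{EVY}: the accumulated discretization errors of the paths
become an independent Brownian motion, and the delta method leads from
covariances to correlation. No result of the works above is used in the proof.

The results are stated in the next two subsections and proved in
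Section~\ref{sec:proof}.

\subsection{Notation and main results}

Fix $H\in(0,1)$ and $r\in[-1,1]$. Let $X=(X_1,X_2)$ be a continuous centered
Gaussian process on $[0,1]$ with
\[
\E X_i(s)X_j(t)=\frac{r_{ij}}2\bigl(s^{2H}+t^{2H}-|t-s|^{2H}\bigr),
\qquad r_{11}=r_{22}=1,\quad r_{12}=r_{21}=r.
\]
We regard $X$ as a random element of $\mathbf C([0,1])^2$. For continuous $f$,
put $\bar f=\int_0^1f(t)\,dt$ and $S_n(f)=\frac1n\sum_{k=0}^{n-1}f(k/n)$.
Define three vectors in $\R^3$, with coordinates indexed by $ij=12,11,22$:
\begin{gather*}
\mathcal U^{ij}=\overline{X_iX_j}-\bar X_i\bar X_j,\qquad
\mathcal U_n^{ij}=S_n(X_iX_j)-S_n(X_i)S_n(X_j),\\
\bm\mu^{ij}=\tfrac12\bigl(X_i(1)\bar X_j+X_j(1)\bar X_i-X_i(1)X_j(1)\bigr).
\end{gather*}
Write $\mathcal U=(a,b,c)$ and $F(x,y,z)=x/\sqrt{yz}$, so that
$\rho=F(\mathcal U)$ and, for $n\ge2$, $\rho_n=F(\mathcal U_n)$. Here $b,c>0$
almost surely, since $X_i(1)\ne0=X_i(0)$. Finally, set
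\begin{gather}
\mu=\nabla F(\mathcal U)\cdot\bm\mu,\qquad
\sigma=\sigma_H\frac{\sqrt{(bc-a^2)(b+c-2ra)}}{bc},\notag\\
\sigma_H^2=\frac{2\Gamma(2H+1)\sin(\pi H)}{(2\pi)^{2H+1}}\,\zeta(2H+1)>0.
\label{eq:sigmaH}
\end{gather}
By the functional equation of Riemann's zeta function,
$\sigma_H^2=-\zeta(-2H)$.

\begin{theorem}\label{thm:main}
Define $\mathcal Z_n$ and $\mathcal Y_n$ by
\[
n(\mathcal U_n-\mathcal U)=\bm\mu+n^{\frac12-H}\mathcal Z_n,\qquad
n(\rho_n-\rho)=\mu+n^{\frac12-H}\mathcal Y_n.
\]
As $n\to\infty$, the following limits hold in distribution.
\begin{enumerate}
\item $(\mathcal Z_n,X)\to(\mathcal Z,X)$, where, given $X$, the vector
$\mathcal Z$ is centered Gaussian with covariance
\[
\Sigma=\sigma_H^2\begin{pmatrix}
b+c+2ra&2a+2rb&2a+2rc\\
2a+2rb&4b&4ra\\
2a+2rc&4ra&4c
\end{pmatrix}.
\]
\item $(\mathcal Y_n,X)\to(\mathcal Y,X)$, where, given $X$, the variable
$\mathcal Y$ has law $\mathcal N(0,\sigma^2)$.
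\item If $|r|<1$, then $\sigma>0$ almost surely and
\[
\frac{n^{H+\frac12}(\rho_n-\rho)-n^{H-\frac12}\mu}{\sigma}\to\mathcal N(0,1).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The cases $H=1/2$ and $H>1/2$ are Theorems 1.1 and 1.2 of \cite{EVY}. The
condition $|r|<1$ in Part 3 is implicit there, since $\sigma=0$ when $|r|=1$.
We use left endpoints in all sums, as in the definition \cite[(1.1)]{EVY} of
$\rho_n$; the sums defining $A_n$ in \cite[(1.2)]{EVY} should be read in the
same way.

The constants also agree. Formula \eqref{eq:sigmaH} gives
$\sigma_{1/2}^2=1/12$. For $H>1/2$, \cite[Lemma 3.4]{EVY} defines $\sigma_H^2$
as the limiting variance of
$n^{H-1/2}\int_0^1(\lceil ns\rceil-ns-\frac12)\,dX_1(s)$. Integration by parts
identifies this variable with $-W_n^1(1)$ of Lemma~\ref{lem:cell} below, whose
limiting variance is \eqref{eq:sigmaH}.
\end{remark}

\subsection{Discrete version of the results}

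The same argument covers the statistic that uses discrete observations only.
For $H\ge1/2$ the next result is stated without proof in
\cite[Propositions 1.4 and 1.5]{EVY}, where the constant for $H>1/2$ is written
as an integral. Let $\hat\mu_n$ and $\hat\sigma_n$ be obtained from $\mu$ and
$\sigma$ by substituting $\mathcal U_n$ for $\mathcal U$ and $S_n(X_i)$ for
$\bar X_i$.

\begin{proposition}\label{prop:discrete}
If $|r|<1$, then
\[
\frac{n^{H+\frac12}(\rho_n-\rho_{2n})-\frac12n^{H-\frac12}\hat\mu_n}
{\sqrt{1-2^{-2H-1}}\;\hat\sigma_n}\to\mathcal N(0,1)
\quad\text{in distribution.}
\]
\end{proposition}

\section{Results on standard and fractional Brownian motions}\label{sec:proof}

We express $\mathcal Z_n$ through the trapezoidal rule, find the limit of the
trapezoidal errors of the paths, and then pass to products of paths.
Throughout, $C$ denotes a constant that depends only on $H$ and may change from
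line to line. Sums over $k$ run over $0\le k<n$.

\subsection{Representation of the covariance by trapezoidal errors}

Consider the signed measure
$\nu=\frac12(\delta_0+\delta_1)-\mathbf 1_{[0,1]}(s)\,ds$. It has total
variation $2$ and annihilates affine functions. The normalized errors of the
trapezoidal rule on the $k$th cell and on $[0,1]$ are
\[
e_k(f)=n^{H-\frac12}\int f\Bigl(\frac{k+s}n\Bigr)\nu(ds),\qquad
T_n(f)=\sum_ke_k(f).
\]
Directly from the definitions,
\begin{equation}\label{eq:trap}
n\bigl(S_n(f)-\bar f\bigr)=\tfrac12\bigl(f(0)-f(1)\bigr)+n^{\frac12-H}T_n(f).
\end{equation}
For $f=\tX_i\tX_j$ we have $\bar f=\mathcal U^{ij}$ and
$\frac12(f(0)-f(1))=\bm\mu^{ij}$. Since $\mathcal U_n$ is unchanged when
constants are added to the paths, it follows that
\begin{equation}\label{eq:rep}
\mathcal Z_n^{ij}=\mathcal T_n^{ij}-n^{H+\frac12}S_n(\tX_i)S_n(\tX_j),
\qquad\text{where }\mathcal T_n^{ij}=T_n(\tX_i\tX_j).
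\end{equation}

\subsection{Weak convergence of the cell errors}

We need one deterministic estimate.

\begin{lemma}\label{lem:taylor}
Let $\theta$ be a signed measure on $[-1,1]$, of total variation at most $2$,
that annihilates affine functions. For all $x\in\R$,
\[
\sum_k\Bigl|\int|x+k+s|^{2H}\,\theta(ds)\Bigr|\le Cn^H.
\]
In particular, taking $\theta=\nu$ and $x=-nt$,
\begin{equation}\label{eq:power}
\sum_k\bigl|e_k\bigl(|\cdot-\,t|^{2H}\bigr)\bigr|\le Cn^{-1/2},
\qquad t\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
By Taylor's formula if $|y|\ge2$, and trivially otherwise,
\[
\Bigl|\int|y+s|^{2H}\,\theta(ds)\Bigr|\le C(1+|y|)^{2H-2}\le C(1+|y|)^{H-1}.
\]
For each integer $l\ge1$, at most two indices $k$ satisfy
$1+|x+k|\in[l,l+1)$. The sum is therefore at most
$C\sum_{l=1}^nl^{H-1}\le Cn^H$.
\end{proof}

Let $W=(W^1,W^2)$ be a Brownian motion independent of $X$, with
$\E W^i(s)W^j(t)=r_{ij}(s\wedge t)$.

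\begin{lemma}\label{lem:cell}
Put $\eta^i_k=e_k(X_i)$, $\eta^i=(\eta^i_k)_{0\le k<n}$ and
$W_n^i(t)=\sum_{k<nt}\eta_k^i$. Then $\lambda(\eta^i)\le C/n$, and for any
$t_1,\dots,t_m\in[0,1]$,
\[
\bigl(W_n(t_1),\dots,W_n(t_m),X\bigr)\to
\bigl(\sigma_HW(t_1),\dots,\sigma_HW(t_m),X\bigr)\quad\text{in distribution.}
\]
\end{lemma}

\begin{proof}
Recall the classical integral
\[
|x|^{2H}=\frac{\kappa}{\pi}\int_\R\frac{1-\cos x\xi}{|\xi|^{2H+1}}\,d\xi,
\qquad\kappa=\Gamma(2H+1)\sin(\pi H).
\]
The Fourier transform $\hat\nu(\xi)=\int e^{\mathrm is\xi}\,\nu(ds)$ is bounded
and is $O(\xi^2)$ at the origin. Hence
$g(\xi)=\kappa|\hat\nu(\xi)|^2|\xi|^{-2H-1}$ is continuous, with $g(0)=0$, and
the series $h(\xi)=\sum_{p\in\mathbb Z}g(\xi+2\pi p)$ converges uniformly on
$[-\pi,\pi]$ to a continuous function. Since $\hat\nu(2\pi p)=1$ for $p\ne0$,
we have $h(0)=\sigma_H^2$. As $\nu$ has total mass zero,
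\[
\E\eta_k^i\eta_l^j
=-\frac{r_{ij}}{2n}\iint|k-l+s-s'|^{2H}\,\nu(ds)\,\nu(ds')
=\frac{r_{ij}}{2\pi n}\int_\R\cos\bigl((k-l)\xi\bigr)g(\xi)\,d\xi.
\]
Thus, for real numbers $x_k$,
\[
\Var\sum_kx_k\eta_k^i
=\frac1{2\pi n}\int_{-\pi}^{\pi}\Bigl|\sum_kx_ke^{\mathrm ik\xi}\Bigr|^2
h(\xi)\,d\xi.
\]
Parseval's identity gives $\lambda(\eta^i)\le(\max h)/n$.

For $s<t$, the increment $W_n^i(t)-W_n^i(s)$ is a sum of $N\sim n(t-s)$
consecutive terms. By the last display, its variance is $N/n$ times the $N$th
Fej\'er mean of $h$ at $0$, so it tends to $(t-s)h(0)$ by Fej\'er's theorem.
Polarization yields
\[
\E W_n^i(s)W_n^j(t)=r_{ij}\,\E W_n^1(s)W_n^1(t)\to r_{ij}\sigma_H^2(s\wedge t).
\]
Also
$\E\eta_k^iX_j(t)=\frac12r_{ij}\,e_k(|\cdot|^{2H}-|\cdot-\,t|^{2H})$, so
$\E W_n^i(s)X_j(t)\to0$ for all $s,t$ by \eqref{eq:power}. All these variables
are centered and jointly Gaussian, so the finite-dimensional distributions of
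$(W_n,X)$ converge to those of $(\sigma_HW,X)$. The sequence in the statement
is tight because its only infinite-dimensional component, $X$, does not depend
on $n$.
\end{proof}

\subsection{Limits of the covariance and correlation: Proof of
Theorem~\ref{thm:main}}

\subsubsection{Covariance}

\begin{lemma}\label{lem:var}
Inequality \eqref{eq:key} holds for every centered Gaussian vector $(u,v)$ in
$\R^n\times\R^n$.
\end{lemma}

\begin{proof}
Write $u=Pz$ and $v=Qz$ with $z$ standard Gaussian. Then
$u\cdot v=z^{\mathrm T}Mz$, where $M$ is the symmetric part of
$P^{\mathrm T}Q$. Diagonalizing $M$ gives, in terms of the Hilbert--Schmidt and
operator norms,
\[
\Var(u\cdot v)=2\|M\|_{\mathrm{HS}}^2\le2\|P^{\mathrm T}Q\|_{\mathrm{HS}}^2
\le2\|Q\|_{\mathrm{op}}^2\|P\|_{\mathrm{HS}}^2=2\lambda(v)\,\E|u|^2.\qedhere
\]
\end{proof}

Define
\[
\mathcal Z^{ij}=\sigma_H\int_0^1\tX_i\,dW^j+\sigma_H\int_0^1\tX_j\,dW^i.
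\]
Given $X$, these are Wiener integrals of deterministic functions. Since
$\int_0^1\tX_i\tX_j\,dt=\mathcal U^{ij}$, the conditional law of $\mathcal Z$
is $\mathcal N(0,\Sigma)$.

\begin{proposition}\label{prop:clt}
As $n\to\infty$, $(\mathcal T_n,X)\to(\mathcal Z,X)$ in distribution.
\end{proposition}

\begin{proof}
Fix $m\ge1$, and let $\tau_k=\lfloor mk/n\rfloor/m$ be $k/n$ rounded down to a
multiple of $1/m$. Put
\[
G_{n,m}^{ij}=\sum_k\bigl(\tX_i(\tau_k)\eta_k^j+\tX_j(\tau_k)\eta_k^i\bigr).
\]
The $\eta_k^i$ with $\tau_k=l/m$ add up to $W_n^i((l+1)/m)-W_n^i(l/m)$. By
Lemma~\ref{lem:cell} and the continuous mapping theorem,
$(G_{n,m},X)\to(G_m,X)$ in distribution, where $G_m$ is defined like
$\mathcal Z$ but with the step functions $\tX_i(\lfloor mt\rfloor/m)$ as
integrands. The isometry for Wiener integrals gives
$\E|G_m-\mathcal Z|^2\le Cm^{-2H}$.

It remains to bound $R=\mathcal T_n^{ij}-G_{n,m}^{ij}$. Since $e_k$ annihilates
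constants, for all functions $f_1,f_2$ and every time $t$,
\[
e_k(f_1f_2)=f_1(t)e_k(f_2)+f_2(t)e_k(f_1)
+e_k\bigl((f_1-f_1(t))(f_2-f_2(t))\bigr).
\]
We use this identity first with $t=\tau_k$ and then with $t=k/n$:
\begin{align}
R&=\sum_ke_k\bigl((X_i-X_i(\tau_k))(X_j-X_j(\tau_k))\bigr)\label{eq:R1}\\
&=u^i\cdot\eta^j+u^j\cdot\eta^i
+\int n^{H-\frac12}\,v^i(s)\cdot v^j(s)\,\nu(ds),\label{eq:R2}
\end{align}
where $u_k^i=X_i(k/n)-X_i(\tau_k)$ and $v_k^i(s)=X_i((k+s)/n)-X_i(k/n)$.

By \eqref{eq:R1}, $\E R=r_{ij}\sum_ke_k(|\cdot-\,\tau_k|^{2H})$. As $\tau_k$
takes at most $m$ values, \eqref{eq:power} gives $|\E R|\le Cmn^{-1/2}$.

For the variance we apply Lemma~\ref{lem:var} to \eqref{eq:R2}. Since
$\E|u^i|^2\le nm^{-2H}$ and $\lambda(\eta^j)\le C/n$, each of the first two
terms has variance at most $Cm^{-2H}$. In the third term,
$\E|v^i(s)|^2\le n^{1-2H}$ and
\[
\E v_k^j(s)v_l^j(s)
=n^{-2H}\bigl(\tfrac12|k-l+s|^{2H}+\tfrac12|k-l-s|^{2H}-|k-l|^{2H}\bigr).
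\]
Lemma~\ref{lem:taylor}, with $\theta=\frac12(\delta_s+\delta_{-s})-\delta_0$
and $x=-l$, bounds the absolute row sums of this symmetric matrix by $Cn^{-H}$.
Hence $\lambda(v^j(s))\le Cn^{-H}$, and the integrand in \eqref{eq:R2} has
variance at most $Cn^{-H}$. By Minkowski's inequality, so does the integral.
Altogether,
\[
\E R^2\le C\bigl(m^2n^{-1}+m^{-2H}+n^{-H}\bigr).
\]
For every bounded $1$-Lipschitz function $\varphi$ on
$\R^3\times\mathbf C([0,1])^2$ we therefore have
\[
\limsup_{n\to\infty}
\bigl|\E\varphi(\mathcal T_n,X)-\E\varphi(\mathcal Z,X)\bigr|\le Cm^{-H}.
\]
Letting $m\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Part 1 of Theorem~\ref{thm:main}]
Put $\varepsilon_n=n^{-1}+n^{-H-1/2}$, and note that
$n^{H+1/2}\varepsilon_n^2\to0$. By \eqref{eq:trap} and Lemma~\ref{lem:cell},
\[
S_n(\tX_i)=-\frac{X_i(1)}{2n}+n^{-H-\frac12}W_n^i(1)=O_\Prob(\varepsilon_n).
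\]
Thus $\mathcal Z_n=\mathcal T_n+o_\Prob(1)$ by \eqref{eq:rep}, and
Proposition~\ref{prop:clt} applies.
\end{proof}

\subsubsection{Empirical correlation}

\begin{proof}[Proof of Parts 2 and 3 of Theorem~\ref{thm:main}]
By Part 1, $\mathcal U_n-\mathcal U=O_\Prob(\varepsilon_n)$. Since $F$ is
smooth near $\mathcal U$ almost surely,
$\rho_n-\rho=\nabla F(\mathcal U)\cdot(\mathcal U_n-\mathcal U)
+O_\Prob(\varepsilon_n^2)$. Hence
\begin{equation}\label{eq:delta}
\mathcal Y_n=\nabla F(\mathcal U)\cdot\mathcal T_n+o_\Prob(1),
\end{equation}
and $(\mathcal Y_n,X)\to(\mathcal Y,X)$ in distribution, with
\[
\mathcal Y=\nabla F(\mathcal U)\cdot\mathcal Z
=\frac{\sigma_H}{\sqrt{bc}}\left[
\int_0^1\Bigl(\tX_2-\frac ab\tX_1\Bigr)dW^1
+\int_0^1\Bigl(\tX_1-\frac ac\tX_2\Bigr)dW^2\right].
\]
Let $\Delta=bc-a^2$. In $L^2([0,1])$, the two integrands have squared norms
$\Delta/b$ and $\Delta/c$, and scalar product $-a\Delta/(bc)$. Given $X$, the
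variable $\mathcal Y$ is thus centered Gaussian with variance
$\sigma_H^2\Delta(b+c-2ra)/(bc)^2=\sigma^2$. This is Part 2.

Now let $|r|<1$. If $\Delta=0$, then $\tX_1$ and $\tX_2$ are linearly
dependent. So are the paths $X_i=\tX_i-\tX_i(0)$, and therefore
$X_1(\frac12)X_2(1)=X_1(1)X_2(\frac12)$. This event has probability zero,
because the covariance matrix of the four variables is the Kronecker product of
the positive definite matrices $(r_{ij})$ and
$\left(\begin{smallmatrix}4^{-H}&1/2\\1/2&1\end{smallmatrix}\right)$.
Almost surely, then, $\Delta>0$ and $b+c-2ra\ge2\sqrt{bc}-2|a|>0$, so
$\sigma>0$. The continuous mapping theorem gives
$\mathcal Y_n/\sigma\to\mathcal Y/\sigma$ in distribution, and
$\mathcal Y/\sigma$ is standard normal by Part 2.
\end{proof}

\subsection{Discrete observations: Proof of Proposition~\ref{prop:discrete}}

\begin{proof}
The functional $T_n-2^{-H-1/2}T_{2n}$ is obtained from $T_n$ by replacing $\nu$
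with $\nu'=\frac14(\delta_0+\delta_1)-\frac12\delta_{1/2}$. Apart from the
evaluation of $h(0)$, the proofs of Lemma~\ref{lem:cell} and
Proposition~\ref{prop:clt} use only that $\nu$ is a signed measure on $[0,1]$,
of total variation at most $2$, that annihilates affine functions. They
therefore apply to $\nu'$. As $\hat\nu'(2\pi p)$ equals $1$ for odd $p$ and $0$
for even $p$, the new value of $h(0)$ is $q^2\sigma_H^2$, where
$q=\sqrt{1-2^{-2H-1}}$. By \eqref{eq:delta},
\[
n^{H+\frac12}(\rho_n-\rho_{2n})-\tfrac12n^{H-\frac12}\mu
=\mathcal Y_n-2^{-H-\frac12}\mathcal Y_{2n}\to q\mathcal Y
\]
in distribution, jointly with $X$. Finally,
$\hat\mu_n-\mu=O_\Prob(\varepsilon_n)=o_\Prob(n^{1/2-H})$, and
$\hat\sigma_n\to\sigma>0$ almost surely. Slutsky's lemma gives the result.
\end{proof}

\end{document}
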